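# Minimax Stochastic Approximation with Correlated Data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A root is to be estimated from random vector fields on a convex subset of Hilbert space, each field being evaluated once, in order. The fields are strongly monotone and have envelopes with bounded second moments, but may be discontinuous. Dependence is restricted only through the variances of block sums of the noise at the root.

For variance bounds growing at least linearly and at most quadratically with the block length, the least root mean square error attainable uniformly in the dimension is determined within absolute constants. A new recursion with dyadic data windows and logarithmic memory attains it. For uncorrelated noise the exact order is $n^{-1/2}\log n$. The ordinary Robbins–Monro procedure with nonincreasing gains, averaged or not, has worst-case error of order at least $n^{-1/3}$ under every polynomial rate of covariance decay. The lower bounds use dimensions that grow with $n$.

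*Key words and phrases.* Stochastic approximation, covariance decay, minimax error, monotone fields, dyadic windows.

## 1. Introduction

Let $g_1,g_2,\dots$ be random vector fields whose mean vanishes at an unknown point $\theta$ of a convex set $\mathcal C$. The procedure of Robbins and Monro (1951), abbreviated RM, is

$$W_{t+1}=\Pi\big(W_t-\mu_tg_t(W_t)\big),\tag{1}$$

where $\Pi$ is the projection onto $\mathcal C$. Its classical analysis requires the noise to have conditional mean zero given the past. Farden (1976) pointed out that this can seldom be verified for correlated data. For linear fields $g_t(w)=F_tw-P_t$, he obtained almost sure convergence from moment and covariance decay conditions instead. The question taken up here is what such conditions permit for nonlinear fields, and which recursion makes the best use of them.

The linear theory was extended by Györfi (1984), Walk and Zsidó (1989) and Kouritzin (1996). The closest nonlinear result is that of Chandak, Yadav, Özgür and Bambos (2026). They prove a mean square error $O(n^{-\nu})$ under covariance decay of exponent $\nu<1$, for a fixed Lipschitz, strongly monotone field with additive noise. For nonsmooth random losses, Duchi, Agarwal, Johansson and Jordan (2012) and Dorfman and Levy (2022) give bounds in terms of a mixing time. This again constrains conditional distributions, which covariances do not control.

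Suppose that each $g_t$ is $\lambda$-strongly monotone, with an envelope of root mean square at most $G$. Suppose also that every sum of $2^j$ consecutive values $g_t(\theta)$ has mean square at most $2^jb_j^2$, where $b_0\le G$ and $b_j\le b_{j+1}\le\sqrt2\,b_j$. Theorems (3.4) and (4.3) show that the best root mean square error of a sequential procedure, uniformly in the dimension, is within absolute constants of

$$\frac{\Delta(n)}{\lambda},\qquad \Delta(n)=\frac1{\sqrt n}\Big(G+\sum_{j\ge0,\ 2^j\le n}b_j\Big).\tag{2}$$

The upper bound needs the variance condition only at $\theta$. The lower bound persists for stationary, differentiable, strongly convex losses satisfying it at every point. For covariances bounded by $(1+u)^{-\nu}$ at lag $u$, the orders are as follows.

| Decay | Exact minimax error | Worst-case error of (1) with nonincreasing gains is at least |
|---|---|---|
| $0<\nu<1$ | $n^{-\nu/2}$ | $n^{-\nu/(2+\nu)}$ |
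| $\nu=1$ | $n^{-1/2}(\log n)^{3/2}$ | $n^{-1/3}$ |
| $\nu>1$ | $n^{-1/2}\log n$ | $n^{-1/3}$ |

One choice of gains, independent of $\nu$, attains the entire middle column.

Several ingredients come from earlier work.

- Data windows of varying length occur in Farden's paper. Bisection underlies the maximal inequality of Serfling (1970) that he uses. Here the bisection is built into the recursion itself.
- Gains governed by the binary expansion of time were used for deterministic acceleration by Altschuler and Parrilo (2023).
- Restarts of doubling length follow Hazan and Kale (2014), and Section 6 uses the proximal iteration of Rockafellar (1976).
- Comparison with nonrandom points through monotonicity appears in Amir, Livni and Srebro (2022).
- The lower bound uses a kernel modeled on Menshov's (1923) example, and random rotations as in Woodworth and Srebro (2016). It also uses the observation of Amir, Koren and Livni (2021) that a small data-dependent displacement can expose an atypical gradient.

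Section 2 fixes the assumptions. Sections 3 and 4 prove the two bounds, and Section 5 applies them to covariance decay. Section 6 treats monotone fields for which only the mean is strongly monotone, as in Farden's model. Section 7 concerns almost sure convergence.

## 2. Notation and basic assumptions

The set $\mathcal C$ is a known nonempty closed convex subset of a real separable Hilbert space $H$. Each $g_t:\mathcal C\to H$ is jointly measurable in its argument and the sample point. Write $\|V\|_2=(E|V|^2)^{1/2}$. A field $g$ is *$\lambda$-strongly monotone* if $\langle g(w)-g(v),w-v\rangle\ge\lambda|w-v|^2$ for all $v,w$, and *monotone* if this holds with $\lambda=0$. When a sample size $n$ is fixed, the conditions concern only indices up to $n$.

**(2.1) ASSUMPTION.** $|g_t(w)|\le\Gamma_t$ for all $w\in\mathcal C$, where $\|\Gamma_t\|_2\le G$.

**(2.2) ASSUMPTION.** There are a known $\lambda>0$, a nonrandom $\theta\in\mathcal C$ and random vectors $\xi_t$ such that

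$$\langle g_t(w)-\xi_t,\,w-\theta\rangle\ge\lambda|w-\theta|^2\qquad(w\in\mathcal C).$$

**(2.3) ASSUMPTION.** There are positive numbers $b_j$ such that

$$\|\xi_{a+1}+\dots+\xi_{a+2^j}\|_2\le2^{j/2}b_j\qquad(a,j\ge0).$$

For $\lambda$-strongly monotone fields, (2.2) holds with $\xi_t=g_t(\theta)$. It also holds with $\xi_t=g_t(\theta)-m(\theta)$ if $\langle m(\theta),w-\theta\rangle\ge0$ on $\mathcal C$, which covers constrained minima. Put $b_{-1}=G$ and $B_L=b_{-1}+\dots+b_L$.

**(2.4) DEFINITION.** The data are *smooth and stationary* if $g_t=\nabla f_t$ for a strictly stationary sequence of continuously differentiable, $\lambda$-strongly convex functions, $|g_t|\le G$ on $\mathcal C$, and $m=Eg_t$ vanishes at $\theta\in\mathcal C$. A condition on $\xi_t$ holds *at every point* if it holds for $g_t(w)-m(w)$ for each fixed $w\in\mathcal C$.

**(2.5) DEFINITION.** At time $t$, a *sequential procedure* chooses $w_t\in\mathcal C$ and observes $g_t(w_t)$. After time $n$ it reports an estimate in $\mathcal C$. Its choices are arbitrary measurable functions of the earlier observations and of an independent randomization.

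## 3. Mean square convergence of the dyadic recursion

**(3.1) The recursion.** A *pass of order $L$* uses $2^L$ consecutive fields, renumbered $g_0,\dots,g_{2^L-1}$. It is specified by a starting point $W_0\in\mathcal C$, a number $\kappa\in(0,\frac14]$, and positive weights $\pi_{-1},\dots,\pi_L$ with sum at most one. Put

$$\delta_j=2^{L+1}\kappa\lambda\pi_j,\qquad \beta_j=\delta_{-1}+\dots+\delta_j,\qquad h_t=g_t(W_t).$$

For $0<t<2^L$, let $2^j$ be the largest power of two dividing $t$, and set

$$W_t=\Pi\Big(W_{t-2^j}-\frac1{\beta_j}\sum_{s=t-2^j}^{t-1}h_s\Big).\tag{3}$$

The output is $\overline W=2^{-L}\sum_tW_t$. With equal $\beta_j$ and no projection, (3) would be the RM procedure with constant gain. Instead, an observation first enters with a large gain, and is later re-entered with smaller gains as part of longer windows.

The *dyadic procedure* takes $\kappa=\frac14$ and any $Y_{-1}\in\mathcal C$. For $L=0,1,\dots$, it applies a pass of order $L$ to the fields with indices $2^L,\dots,2^{L+1}-1$, starting at $Y_{L-1}$, and calls the output $Y_L$. The estimate $\hat\theta_n$ is the last output available at time $n$. Each field is evaluated once. Only one iterate and one running sum per window length need be kept, so $O(\log n)$ vectors are stored.

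Two choices of weights will be used:

$$\text{matched:}\quad\pi_j=\frac{b_j}{B_L};\qquad\quad \text{universal:}\quad\pi_j=\frac1{2(L+2)}+\frac1{2(L+1-j)(L+2-j)}.$$

Let $\mathcal D_j$ be the partition of $\{0,\dots,2^L-1\}$ into intervals of length $2^j$. Write $\xi(I)=\sum_{t\in I}\xi_t$, define $h(I)$ likewise, and put

$$A_{-1}=\sum_t|h_t|^2,\qquad A_j=\sum_{I\in\mathcal D_j}|\xi(I)|^2\quad(0\le j\le L).$$

**(3.2) LEMMA.** *Let $W_t$ be generated by (3) from arbitrary vectors $h_t$. For all vectors $\xi_t$ and all $u\in\mathcal C$,*

$$\sum_t\langle h_t-\xi_t,W_t-u\rangle\le\frac{\beta_L}2|W_0-u|^2+\sum_{j=-1}^L\frac{A_j}{2\delta_j}.$$

PROOF. For $I\in\mathcal D_j$ with first element $a$, define

$$T_I(u)=\sum_{t\in I}\big(\langle h_t,W_t-u\rangle-\langle\xi_t,W_t-W_a\rangle\big),$$

$$E_I=\sum_{t\in I}\frac{|h_t|^2}{2\delta_{-1}}+\sum_{i=0}^{j-1}\ \sum_{J\in\mathcal D_i,\,J\subset I}\frac{|\xi(J)|^2}{2\delta_i}.$$

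We prove by induction on $j$ that

$$T_I(u)\le\tfrac12\beta_{j-1}|W_a-u|^2+E_I\qquad\text{for all }u\in\mathcal C.\tag{4}$$

For $j=0$ this is the inequality $\langle x,y\rangle\le|x|^2/(2\delta)+\delta|y|^2/2$.

Let $I\in\mathcal D_{j+1}$ have halves $I'$ and $I''$, beginning at $a$ and $c=a+2^j$. Then

$$T_I(u)=T_{I'}(W_c)+T_{I''}(u)+\langle h(I'),W_c-u\rangle-\langle\xi(I''),W_c-W_a\rangle.$$

By (3), $W_c=\Pi(W_a-h(I')/\beta_j)$. The defining inequality of the projection gives

$$\langle h(I'),W_c-u\rangle\le\tfrac12\beta_j\big(|W_a-u|^2-|W_c-u|^2-|W_c-W_a|^2\big).$$

Also,

$$-\langle\xi(I''),W_c-W_a\rangle\le\tfrac12\delta_j|W_c-W_a|^2+\frac{|\xi(I'')|^2}{2\delta_j}.$$

Apply (4) to both halves and add. The coefficient of $|W_c-W_a|^2$ is $(\beta_{j-1}-\beta_j+\delta_j)/2=0$, and that of $|W_c-u|^2$ is $-\delta_j/2$. This proves (4) for $I$.

For the whole interval $I$, the sum in the lemma equals $T_I(u)-\langle\xi(I),W_0-u\rangle$. The last term, with its sign, is at most $\delta_L|W_0-u|^2/2+A_L/(2\delta_L)$. □

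The lemma is deterministic, so the iterates may depend on the noise in any way.

**(3.3) LEMMA.** *Suppose that $\langle h_t-\xi_t,W_t-\theta\rangle\ge\lambda(|W_t-\theta|^2-\varepsilon^2)$ throughout a pass. Then*

$$|\overline W-\theta|^2\le\varepsilon^2+\kappa|W_0-\theta|^2+\frac{X_L}{4\kappa\lambda^2},\qquad X_L=4^{-L}\sum_{j=-1}^L\frac{A_j}{\pi_j}.\tag{5}$$

*Under (2.1) and (2.3), $EX_L\le2^{-L}\sum_jb_j^2/\pi_j$. For the matched weights this bound is $2^{-L}B_L^2$.*

PROOF. Take $u=\theta$ in Lemma (3.2), divide by $\lambda2^L$, and use the convexity of $|\cdot|^2$. The remaining assertions follow from $EA_j\le2^Lb_j^2$. □

**(3.4) THEOREM.** *Under Assumptions (2.1)–(2.3), the dyadic procedure with matched weights satisfies*

$$\|\hat\theta_n-\theta\|_2\le3\Delta(n)/\lambda\qquad(n\ge1).$$

PROOF. By (2.2), $\lambda|w-\theta|\le\Gamma_1+|\xi_1|$ on $\mathcal C$. Taking expectations gives $|Y_{-1}-\theta|\le B_0/\lambda$. Iteration of (5) with $\varepsilon=0$ yields

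$$\lambda^2E|Y_L-\theta|^2\le4^{-L-1}B_0^2+\sum_{l=0}^L4^{l-L}EX_l.\tag{6}$$

The right side is at most $\frac94\,2^{-L}B_L^2$. The last pass completed at time $n$ has $n/4<2^L\le n$. □

## 4. A lower bound for all sequential procedures

The noise will be split into two parts, $p_t+q_t$, which largely cancel in block sums. The fields will be arranged so that both parts are present together at any fixed point, while a sequential procedure sees only $p_t$.

Fix $n$. A *split sequence of strength $\alpha>0$* consists of an orthogonal map $T$ of a finite-dimensional Euclidean space, a unit vector $e=Te$, and vectors $p_t=T^tp_0$, $q_t=T^tq_0$ such that

$$|p_t|,|q_t|\le\frac G{200},\qquad \langle q_t,e\rangle=-\langle p_t,e\rangle=\alpha,\qquad \langle q_t,p_s\rangle=0\quad(1\le s<t\le n).\tag{7}$$

Write $x_t=p_t+q_t$. In this section and the next, $c=1/6000$.

**(4.1) LEMMA.** *Suppose that*

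$$0<b_0\le G,\qquad b_j\le b_{j+1}\le\sqrt2\,b_j\quad(j\ge0).\tag{8}$$

*There is a split sequence of strength $\alpha\ge c\Delta(n)/7$, with $|p_t|,|q_t|\le2cG$, such that*

$$|x_{a+1}+\dots+x_{a+2^k}|\le7c\,2^{k/2}b_k\qquad\text{for all }a\text{ and all }2^k\le n.$$

PROOF. Let $L=\lfloor\log_2n\rfloor$. Put $a_L=b_L$ and $a_j=b_j-b_{j+1}/\sqrt2$ for $0\le j<L$. Then $0\le a_j\le b_j$, and

$$\sum_{j=k}^La_j2^{-j/2}=b_k2^{-k/2},\qquad \sum_{j=0}^La_j\ge(1-2^{-1/2})\sum_{j=0}^Lb_j.\tag{9}$$

Let $N=4n$, and let $u_i$ be the coordinate vectors of $\mathbb R^N$, indexed modulo $N$. Set

$$Tu_i=u_{i+1},\qquad e=N^{-1/2}\sum_iu_i,\qquad v_{j,t}=u_t+\dots+u_{t+2^j-1},$$

$$q_t=c\Big(Gu_t+\sum_{j=0}^La_j2^{-j}v_{j,t}\Big),\qquad p_t=-c\Big(Gu_t+\sum_{j=0}^La_j2^{-j}v_{j,t-2^j}\Big).$$

By (9), both norms are at most $c(G+b_0)\le2cG$. For $1\le s<t\le n$, the supports of $p_s$ and $q_t$ are disjoint. The strength is $c(G+\sum a_j)/\sqrt N\ge c\Delta(n)/7$.

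A sum of $2^k$ consecutive differences $v_{j,t}-v_{j,t-2^j}$ reduces, after cancellation, to at most $2\min(2^j,2^k)$ vectors of norm $2^{j/2}$. The corresponding sum of the $x_t$ therefore has norm at most

$$2c\,2^{k/2}\sum_ja_j2^{-|j-k|/2}.$$

In the last sum, the terms $j\ge k$ contribute $b_k$, by (9). The others contribute at most $b_k/(\sqrt2-1)$. □

**(4.2) LEMMA.** *Given a split sequence of strength $\alpha$ and a number $\delta>0$, there are a Euclidean ball $\mathcal C$ and a family of smooth and stationary data on it with the following properties.*

*(a) $\langle g_s(\theta),g_t(\theta)\rangle=\langle x_s,x_t\rangle$ for all $s,t$.*

*(b) For each member and each $w\in\mathcal C$, there is $\omega\in[0,1]$ such that, for all $s,t$,*

$$\big|E\langle g_s(w)-m(w),g_t(w)-m(w)\rangle-\omega^2\langle x_s,x_t\rangle\big|\le\delta.$$

*(c) Every sequential procedure using $n$ observations has root mean square error at least $\alpha/(2\lambda)$ on some member.*

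PROOF. The substitution $f(w)\mapsto f(\lambda w)/\lambda$ reduces the problem to $\lambda=1$. Note that $\alpha\le G/200$.

*Geometry.* Adjoin two orthonormal vectors $y,z$, orthogonal to the given space and fixed by $T$. Call the enlarged space $V$. For a small $\eta>0$, put

$$\tau=\eta(2-\eta),\qquad \beta=\frac{\tau}{1-\eta},\qquad \epsilon=\frac{\tau\alpha^2}{16},$$

$$\vartheta=\alpha(y+z),\qquad \tilde y=y-\beta e,\qquad r_t=p_t+\eta\alpha e-\vartheta,\qquad k_t=\eta\alpha e-q_t-\tau\alpha y.$$

By (7), $\langle k_t,\tilde y\rangle=\beta(1-\eta)\alpha-\tau\alpha=0$. For $1\le s<t\le n$, similarly, $\langle k_t,r_s\rangle=(\eta^2-2\eta+\tau)\alpha^2=0$. Thus

$$k_t\perp\tilde y,r_1,\dots,r_{t-1}.\tag{10}$$

The vector $e+\beta y-(1-\eta+\beta)z$ is orthogonal to $\tilde y$ and to every $r_t$. Its inner product with $\vartheta$ is $-(1-\eta)\alpha$, and its squared norm tends to $2$ as $\eta\to0$. Take $\eta$ so small that $\beta\le1/40$ and

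$$\operatorname{dist}^2\big(\vartheta,\operatorname{span}(\tilde y,r_1,\dots,r_n)\big)\ge\alpha^2/3.\tag{11}$$

*The losses.* For $v\in V$, let $\ell^t(v)\in\mathbb R^3$ have coordinates

$$\ell_0=\tfrac G2\big(\tfrac\alpha2-\langle\tilde y,v\rangle\big),\qquad \ell_1=\langle r_t,v\rangle-\epsilon,\qquad \ell_2=\langle x_t-\vartheta,v\rangle.$$

Define a smoothed maximum by

$$\phi(\ell)=\max_\omega\big(\langle\omega,\ell\rangle-\tfrac\epsilon4|\omega|^2\big),$$

where $\omega=(\omega_0,\omega_1,\omega_2)$ ranges over probability vectors. This function is convex. Its gradient is the maximizing $\omega$, which is the projection of $2\ell/\epsilon$ on the simplex and hence is Lipschitz in $\ell$. A coordinate lying at least $\epsilon/2$ below another receives weight zero, and can be deleted without changing the maximizer.

Let $U:V\to\mathbb R^d$ be a uniformly distributed linear isometry, with transpose $U'$. Set

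$$\mathcal C=\{|w|\le2\alpha\},\qquad \theta=U\vartheta,\qquad f_t(w)=\tfrac12|w|^2+\phi\big(\ell^t(U'w)\big).$$

The members of the family are the conditional laws given $(Uy,Uz)$. Under each of them $UT$ is distributed as $U$, so $(f_t)$ is strictly stationary. Since $|r_t|$ and $|x_t-\vartheta|$ are at most $G/50$, we have $|g_t|\le2\alpha+G|\tilde y|/2\le G$ on $\mathcal C$.

*Proof of (a).* At $v=\vartheta$ we have $\ell_2=-2\alpha^2$, $\ell_1=\ell_2-\epsilon$, and $\ell_0=-G\alpha/4\le\ell_2-\epsilon$. Hence $g_t(\theta)=Ux_t$. This vector has conditional mean zero, so $m(\theta)=0$.

*Proof of (b).* Fix $(Uy,Uz)$ and $w$. The component $v_0$ of $U'w$ in $\operatorname{span}(y,z)$ is nonrandom, and

$$E|U'w-v_0|^2\le\frac{4\alpha^2\dim V}{d-2}.$$

The vector $\ell^t(v_0)$ does not depend on $t$, and has $\ell_1=\ell_2-\epsilon$. Its weights therefore have the form $(1-\omega,0,\omega)$. Since $\nabla\phi$ is Lipschitz,

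$$g_t(w)-m(w)=\omega Ux_t+\tfrac G2(1-\omega)\beta\,Ue+R_t,$$

where $\|R_t\|_2\to0$ as $d\to\infty$, uniformly in $t$, $w$ and the member. Choosing first $\eta$ small and then $d$ large proves (b).

*Proof of (c).* Suppose that $|v|\le2\alpha$ and $|\langle k_t,v\rangle|\le\epsilon$. If $\langle y,v\rangle\ge\alpha/4$, then

$$\ell_1-\ell_2=\langle k_t,v\rangle+\tau\alpha\langle y,v\rangle-\epsilon\ge2\epsilon.$$

If $\langle y,v\rangle<\alpha/4$, then $\ell_0\ge G\alpha/10$ and $\ell_2\le G\alpha/25$. In either case $\ell_2$ receives weight zero.

Now give $U$ its unconditional law, and run the procedure on the modified losses in which $\ell_2$ is deleted. Its query $w_t$ is a function of $U\tilde y,Ur_1,\dots,Ur_{t-1}$ and its randomization. Given these, by (10), $Uk_t$ is uniform on a sphere in a subspace of dimension at least $d-n$. Thus

$$E\langle Uk_t,w_t\rangle^2\le\frac{4\alpha^2|k_t|^2}{d-n}.$$

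With probability tending to one as $d\to\infty$, we therefore have $|\langle k_t,U'w_t\rangle|\le\epsilon$ for all $t\le n$. On that event, induction on $t$ shows that the modified and true runs coincide.

The estimate in the modified run depends only on $U\tilde y,Ur_1,\dots,Ur_n$ and the randomization. Given these, the component of $\theta$ orthogonal to the listed vectors has mean zero. By (11), the mean square error of that estimate is at least $\alpha^2/3$. All errors are at most $4\alpha$, so for large $d$ the true run has mean square error at least $\alpha^2/4$. The required $d$ does not depend on the procedure. This is an average over the family, and (c) follows. □

**(4.3) THEOREM.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge1$, $\lambda>0$, and let $G,b_j$ satisfy (8). There is a Euclidean ball on which every sequential procedure has root mean square error at least*

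$$c_0\Delta(n)/\lambda$$

*for some smooth and stationary data satisfying (2.3) at every point.*

PROOF. Combine Lemmas (4.1) and (4.2). By (b), a sum of $2^k$ consecutive terms $g_t(w)-m(w)$ has mean square at most $49c^22^kb_k^2+4^k\delta$. For small $\delta$, this is at most $2^kb_k^2$ whenever $2^k\le n$. Take $c_0=c/14$. □

Such data satisfy (2.1)–(2.3). Hence (2) is the minimax order for this class, for the full class (2.1)–(2.3), and for every class between them.

## 5. Application to covariance decay conditions

For $\nu>0$, consider the condition

$$|E\langle\xi_s,\xi_t\rangle|\le G^2(1+|s-t|)^{-\nu}.\tag{12}$$

Let $\psi_\nu(n)$ be the entry in the middle column of the table in Section 1.

**(5.1) COROLLARY.** *Let $n\ge2$. Under (2.1), (2.2) and (12), the dyadic procedure with universal weights satisfies*

$$\|\hat\theta_n-\theta\|_2\le C_\nu G\psi_\nu(n)/\lambda.$$

*Conversely, on a suitable Euclidean ball, every sequential procedure has error at least an absolute constant times $G\psi_\nu(n)/\lambda$ for some smooth and stationary data satisfying (12) at every point. If $\nu>1$, these data can be chosen with $g_1(\theta),\dots,g_n(\theta)$ uncorrelated.*

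PROOF. Condition (12) gives (2.3) with $b_j^2=2G^2\sum_{u<2^j}(1+u)^{-\nu}$. In the three cases this is of order $G^22^{j(1-\nu)}$, $G^2(j+1)$ and $G^2$, respectively. The universal weights satisfy

$$1/\pi_j\le2\min\{L+2,\,(L+2-j)^2\}.$$

By Lemma (3.3), $EX_L$ is at most $C_\nu G^22^{-L}$ times $2^{L(1-\nu)}$, $(L+2)^3$ or $(L+2)^2$, respectively. Substitution in (6) proves the upper bound.

For the converse with $\nu<1$, apply Theorem (4.3) with $b_j=G2^{j/2}n^{-\nu/2}$. All variances are then at most $G^2n^{-\nu}$, which implies (12) for $s,t\le n$.

For $\nu\ge1$, take the sequence constructed in Lemma (4.1), with $b_j=G$ if $\nu>1$ and $b_j=G\sqrt{j+1}$ if $\nu=1$. Its strength has the required order. It remains to correct its Gram matrix $Q=(\langle x_s,x_t\rangle)$, a circulant of order $N$.

The eigenvalue of $Q$ at the root of unity $\zeta=1$ is zero. At any other $N$th root of unity $\zeta$, put $\varrho=|1-\zeta|$. The symbol of $2^{-j}(v_{j,0}-v_{j,-2^j})$ has modulus $|1-\zeta^{2^j}|^2/(2^j\varrho)$. Hence the eigenvalue is at most

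$$c^2\Big(\sum_{j=0}^Lb_j\min\Big\{2^j\varrho,\frac4{2^j\varrho}\Big\}\Big)^2.$$

Let $J\ge1$ be the number of $j\in[0,L]$ with $2^j\varrho\le2$. Summing separately over $j<J$ and $j\ge J$ bounds this by $64c^2G^2$ if $\nu>1$, and by $121c^2G^2J$ if $\nu=1$.

For $\nu>1$, put $\Sigma=64c^2G^2I$. For $\nu=1$, let $\Sigma$ be the circulant whose entry at cyclic distance $u$ is

$$300c^2G^2\sum_{j=0}^L2^{-j}(1-u2^{-j})_+\le\frac{600c^2G^2}{1+u}.$$

Its eigenvalue at $\zeta$ is $300c^2G^2\sum_j4^{-j}|1+\zeta+\dots+\zeta^{2^j-1}|^2$. Each term with $2^j\varrho\le2$ is at least $4/\pi^2$. In both cases, therefore, $\Sigma-Q$ is nonnegative definite.

Add to $p_t$ the $t$th column of $(\Sigma-Q)^{1/2}$, placed in an orthogonal copy of $\mathbb R^N$ on which $T$ also acts by shifting. These columns have norm at most $25cG$. Thus (7) and the strength are preserved, and the Gram matrix becomes $\Sigma$. Lemma (4.2), with small $\delta$, completes the proof. □

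**(5.2) REMARK.** Suppose that strongly convex losses may be stored, and that $\xi_t=g_t(\theta)$. By strong monotonicity, the minimizer of their average lies within $|n^{-1}\sum\xi_t|/\lambda$ of $\theta$. For uncorrelated noise its error is at most $G/(\lambda\sqrt n)$. The factor $\log n$ is thus exactly the cost of using such data sequentially.

The next result shows that tuning and averaging (1) cannot replace (3).

**(5.3) THEOREM.** *Let $\nu>0$, $\bar\nu=\min(\nu,1)$ and $n\ge100$. Run (1) on the unit ball from $W_1=0$, with nonrandom gains $\mu_1\ge\dots\ge\mu_n>0$. Let $\widehat W$ be a convex combination of $W_1,\dots,W_{n+1}$ with nonrandom coefficients. In some finite dimension there are subgradient fields of $1$-strongly convex functions, bounded by $G=3$, with a common mean vanishing at $\theta$ and satisfying (12) at every point, for which*

$$\|\widehat W-\theta\|_2\ge c_1n^{-\bar\nu/(2+\bar\nu)}.$$

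*Here $c_1>0$ is an absolute constant.*

PROOF. Call $t$ *late* if $\sum_{2\le s<t}\mu_s\ge\frac14$. Fix a unit vector $e$.

Suppose first that the late iterates have total weight less than $\frac14$. Take $\theta=e/2$, let $g_t(w)=w-\theta$ for $t\ge2$, and let $g_1(w)=w-\theta\pm\theta$ with a fair sign. With probability $\frac12$ we have $W_2=0$. Every iterate that is not late then has norm at most $\frac18$. So $|\widehat W|\le\frac38$, and the error is at least $\frac18$.

Suppose now that the late weight is at least $\frac14$. We prescribe a slowly rotating trajectory and construct fields, with $\theta=0$, that produce it. Put

$$K=\lfloor n^{2/(2+\bar\nu)}\rfloor,\qquad \sigma=\frac K{8n}.$$

Then $K^2\ge4n$ and $\sigma^2\le K^{-\bar\nu}/64$. Let unit vectors $y_t\perp e$ move along quarter circles through successive members of an orthonormal sequence, taking $K$ equal steps on each. Thus $|y_{t+1}-y_t|\le2/K$, and $y_s\perp y_t$ if $|s-t|\ge2K$.

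Call $t\in[2,n]$ *active* if $\mu_t\ge1/(8n)$. The active times form an initial segment of $[2,n]$. Set $z_1=0$, $z_2=R_2(e+y_2)$ and $\xi_1=-z_2/\mu_1$, where $R_2>0$ is very small. At inactive times $t\ge2$, set $z_{t+1}=(1-\mu_t)z_t$ and $\xi_t=0$. At active times, set

$$R_{t+1}=\min\{R_t+\sigma\mu_t/4,\ \sigma/4\},\qquad z_{t+1}=R_{t+1}(e+y_{t+1}),\qquad \xi_t=-\sigma_ty_t,$$

$$\sigma_t=2R_t+\frac{2(R_{t+1}-R_t)}{\mu_t}-\frac{R_{t+1}|y_{t+1}-y_t|^2}{2\mu_t}.$$

The first two terms sum to a number in $[0,\sigma]$, and the subtracted term is at most $4\sigma n/K^2\le\sigma$. So $|\sigma_t|\le\sigma$.

If $\nu\le1$, it follows that $|\langle\xi_s,\xi_t\rangle|\le(1+|s-t|)^{-\nu}$ for $s,t\ge2$. If $\nu>1$, the Gram matrix of the active $\xi_t$ has absolute row sums at most $4K\sigma^2\le\frac1{16}$. In that case add components in new orthogonal coordinates, as in (5.1), to make this matrix $I/16$. In both cases $|\xi_t|\le\frac14$.

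For $t\ge2$, put

$$k_t=(z_t-z_{t+1})/\mu_t-z_t-\xi_t.$$

This vanishes at inactive times. At active times the choice of $\sigma_t$ gives $k_t\perp z_t$, and

$$|k_t|\le\sigma/\sqrt2+4\sigma n/K+\tfrac14<1.$$

Hence $k_t$ is a subgradient at $z_t$ of the distance to the line $\mathcal L_t=\mathbb Rz_t$. Put $\mathcal L_1=\mathbb Re$ and

$$f_t(w)=\tfrac12|w|^2+\langle\xi_t,w\rangle+\operatorname{dist}(w,\mathcal L_t).$$

On $\mathcal L_t$ select the subgradient $0$ of the distance, except that $k_t$ is selected at $z_t\ne0$. Then (1) produces $W_t=z_t$.

Always $\langle z_t,e\rangle\ge0$. The inactive gains sum to at most $\frac18$, so at late times $\langle z_t,e\rangle\ge\frac78\cdot\frac\sigma{32}$. Consequently $|\widehat W|\ge7\sigma/1024$, which has the asserted order.

Finally, carry out the construction in $\mathbb R^d$ and apply a uniformly distributed rotation $U$. The error is unchanged. At a fixed $w\ne0$, the gradient of the distance term has a law independent of $t$, and is within $2/\sqrt d$ of $w/|w|$ in root mean square. At $w=0$ it vanishes. So the fields have a common mean $m$, with $m(0)=0$ and

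$$\|g_t(w)-m(w)-U\xi_t\|_2\le2/\sqrt d.$$

For small $R_2$ and large $d$, (12) holds at every point. □

**(5.4) The normal case.** Let $g_t(w)=g(w,Z_t)$ satisfy (2.1), with $(Z_t)$ stationary, and let $\rho(u)$ be the maximal correlation between $Z_0$ and $Z_u$. Expansion in an orthonormal basis of $H$ bounds the covariance at lag $u$ by $G^2\rho(u)$ at every point. For a normal sequence, $\rho(u)$ is the largest canonical correlation (Kolmogorov and Rozanov (1960)).

Thus Corollary (5.1) applies, after enlarging $G$, whenever (2.2) holds and the canonical correlations are $O(u^{-\nu})$ for some $\nu>0$. An example is least absolute deviation regression with a ridge penalty, on a ball, with nonsingular normal data of long memory.

## 6. Fields whose mean alone is strongly monotone

We use the following existence theorem (Kinderlehrer and Stampacchia (1980), Chapter III). If $m$ is continuous and monotone on a nonempty bounded closed convex set $\mathcal C\subset H$, then some $\theta\in\mathcal C$ satisfies $\langle m(\theta),w-\theta\rangle\ge0$ for all $w\in\mathcal C$. For strongly monotone $m$ this point is unique. Call it the *solution* for $m$. It is the zero of $m$ if there is one.

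**(6.1) THEOREM.** *Suppose that the $g_t$ are monotone and satisfy (2.1). Let $m$ be continuous and $\gamma$-strongly monotone, with solution $\theta$, and let (2.3) hold for $g_t(w)-m(w)$ at every fixed $w$. Given $\gamma$, $G$, $(b_j)$ and $n\ge2$, there is a sequential procedure storing $O(\log n)$ vectors whose root mean square error is at most*

$$22\lceil\log_2n\rceil^{3/2}\Delta(n)/\gamma.$$

PROOF. Since $|m|\le B_0$, the diameter of $\mathcal C$ is at most $2B_0/\gamma$. Put $M=\lceil\log_2n\rceil$, and let $L$ be the largest integer with $M(2^{L+1}-1)\le n$.

Fix $V_0\in\mathcal C$. In stage $i=1,\dots,M$, start at $V_{i-1}$ and apply successive passes of orders $0,\dots,L$ to the next fields, modified to

$$\tilde g_t(w)=g_t(w)+\gamma(w-V_{i-1}).$$

Use $\lambda=\gamma/2$, $\kappa=1/(4M)$, and matched weights with $G$ replaced by $G+2B_0$. This replacement at most triples each $B_l$. Call the output $V_i$.

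Let $\theta_0=V_0$, and let $\theta_i$ be the solution for $m(w)+\gamma(w-\theta_{i-1})$. These points are nonrandom. Adding the inequalities that define $\theta_i$ and $\theta$ gives

$$2|\theta_i-\theta|^2\le\langle\theta_{i-1}-\theta,\theta_i-\theta\rangle.$$

Hence $|\theta_M-\theta|\le2B_0/(\gamma n)$.

In stage $i$, put $\xi_t=g_t(\theta_i)-m(\theta_i)$ and $\varepsilon=|V_{i-1}-\theta_{i-1}|$. Monotonicity and the definition of $\theta_i$ imply

$$\langle\tilde g_t(w)-\xi_t,w-\theta_i\rangle\ge\gamma|w-\theta_i|^2-\gamma\varepsilon|w-\theta_i|\ge\tfrac\gamma2\big(|w-\theta_i|^2-\varepsilon^2\big).$$

Inequality (5) holds pathwise, so it applies although $\varepsilon$ is random. Iterating it over the passes and taking expectations gives

$$E|V_i-\theta_i|^2\le\frac{E|V_{i-1}-\theta_{i-1}|^2}{1-\kappa}+\frac{(1+72M)B_L^2}{\gamma^22^L}.$$

Since $(1-\kappa)^{-M}\le\frac43$, we obtain $\|V_M-\theta_M\|_2\le10MB_L2^{-L/2}/\gamma$. Now use $n/(4M)<2^L\le n$. □

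**(6.2) REMARK.** Under (8), Theorem (4.3) shows that this bound is optimal apart from the factor $(\log n)^{3/2}$. Whether that factor is needed is left open.

The theorem covers Farden's fields $F_tw-P_t$ on a ball containing $\theta=R^{-1}P$. Here the $F_t$ are symmetric and nonnegative definite, $EF_t=R\succeq\gamma I$, $EP_t=P$, and $E\|F_t\|^2$ and $E|P_t|^2$ are bounded. Indeed,

$$g_t(w)-m(w)=(F_t-R)(w-\theta)-(P_t-F_t\theta).$$

The block variances are therefore controlled by his two covariance functions $\rho_F$ and $\rho_C$. No fourth-order condition is needed, and the dimension enters only through these quantities and $G$.

## 7. Almost sure convergence

**(7.1) THEOREM.** *Assume (2.1) and (2.2), and use the dyadic procedure with universal weights.*

*(a) $\hat\theta_n\to\theta$ at every sample point at which $n^{-1}\sum_{t\le n}\xi_t\to0$ and $n^{-1}\sum_{t\le n}(\Gamma_t^2+|\xi_t|^2)$ is bounded.*

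*(b) Under (12), for every $\epsilon>0$, almost surely*

$$|\hat\theta_n-\theta|=o\big(\psi_\nu(n)(\log n)^{1/2+\epsilon}\big).$$

PROOF. For (a), it suffices by (5) to show that $X_L\to0$. The Cauchy–Schwarz inequality gives $A_j\le C2^{j+L}$ for $-1\le j\le L$, with $C$ depending on the sample point. So the term $j=L-i$ of $X_L$ is at most $2C(i+2)^22^{-i}$, which is summable in $i$. For fixed $i$, the quantity $A_{L-i}$ is a sum of $2^i$ squared block sums, each $o(4^L)$. Dominated convergence proves (a).

For (b), Corollary (5.1) shows that

$$\sum_{L\ge1}\frac{|Y_L-\theta|^2}{\psi_\nu(2^L)^2L^{1+2\epsilon}}$$

has finite expectation. Its terms therefore tend to zero almost surely. □
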